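# The Price of an Unknown Covariance Function in High-Dimensional Estimating Equations

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider tests on a few coefficients of a sparse conditional mean model with a multivariate response, and ask how accurately the conditional covariance must be known. The established answer is that a consistent estimate suffices. We show that this can fail by a polynomial factor when the link is nonlinear and weak signals are allowed. We assume a smooth increasing link, sub-Gaussian errors and a known design law, with discrete tested covariates independent of $p$ bounded i.i.d. nuisance covariates. At most $s\le p^{1/2-\epsilon}$ of the latter are active, and $s\log p=o(n)$. If the covariance is supplied with error $\zeta_n$, the minimax separation rate is at most of order
$$n^{-1/2}+\min\{\zeta_n,\ s\log p/n\}+s(\log p/n)^{3/2}.$$
We give explicit conditions under which each term is necessary. For testing a nonzero treatment effect under the logit or probit link, a known covariance permits the rate $n^{-1/2}$ up to $s\asymp n/(\log p)^{3/2}$, whereas no test that has to learn it keeps this rate beyond $s\asymp\sqrt n/\log p$. For a linear covariance structure that leaves $N$ overidentifying restrictions, the local rate is $n^{-1/2}+s(\log p/n)^{1+N/2}$, under nondegeneracy conditions on the link, the hypothesis and the design cumulants.

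## 1 Introduction

When a multivariate response is modelled through its conditional mean, the conditional covariance is usually treated as a nuisance that affects efficiency and nothing else. A wrong working covariance changes a constant, and a consistent estimate recovers the best constant. This paper shows that, with a nonlinear link and many weak signals, knowledge of the covariance can determine the rate at which a hypothesis can be tested.

We observe $n$ independent copies of $(Y,X)$, where $Y=(y_1,\dots,y_l)^\top$ and
$$E(Y\mid X)=g(X^\top\vartheta_0),\qquad X^\top\vartheta=Z^\top\theta+(W^\top\beta)\mathbf 1_l . \tag{1}$$
The known link $g$ acts entrywise. The matrix $Z\in\mathbb R^{m\times l}$ holds a fixed number of covariates of interest, such as indicators of treatment arm and visit. The vector $W\in\mathbb R^p$ holds baseline covariates, and $\beta$ is $s$-sparse. We write $\Sigma(X)=\operatorname{Cov}(Y\mid X)$.

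In fixed dimension, generalized estimating equations are valid under a misspecified covariance (Liang and Zeger, 1986). Weighting by $\Sigma^{-1}$ attains the efficiency bound of Chamberlain (1987), and a nonparametric estimate of $\Sigma$ does equally well (Carroll, 1982; Robinson, 1987; Delgado, 1992).

High-dimensional estimating equations were developed by Wang et al. (2012) and Fang et al. (2020), and learned weights by Kolar and Sharpnack (2012) and Young and Shah (2024). Our starting point is Zhou and Zhang (2026), who test
$$H_0:C\theta_0=t\quad\text{versus}\quad H_a:C\theta_0\ne t \tag{2}$$
for a fixed matrix $C$ of full row rank. They compare a cross-fitted Wald test with the Wald test that uses the true covariance. The revised version of their paper shows that any uniformly consistent covariance learner gives the same local power, provided that $s=o(n^{1/3})$ and the nonzero nuisance coefficients are large enough to be selected.

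We impose no minimal signal, allow $s\log p=o(n)$, and compare all tests that know the covariance with all tests that do not. Theorem 2 gives the rate as a function of the accuracy to which $\Sigma$ is known. Under its conditions, once $s\log p\gg\sqrt n$, root-$n$ testing requires that $\Sigma$ be known in advance to within $O(n^{-1/2})$. Theorem 3 treats partially specified covariances. Locally and in the nondegenerate case, each restriction on $\Sigma$ reduces the nonparametric part of the rate by a factor $(\log p/n)^{1/2}$.

The reason is that coefficients too small to be detected act together as a random intercept. Through a nonlinear link this shifts the apparent value of $\theta$, an effect familiar from Gail et al. (1984) and Zeger et al. (1988). It also inflates the covariance. If $\Sigma$ is known, the inflation can be measured and the shift removed. A learned covariance absorbs the inflation.

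The closest minimax results are the following.

- In linear regression with unknown design, the rate for one coefficient is $n^{-1/2}+s\log p/n$. A known Gaussian design restores $n^{-1/2}$ up to nearly linear sparsity (Cai and Guo, 2017; Javanmard and Montanari, 2018). Cai et al. (2023) treat binary outcomes. We take the design law as known in order to isolate the effect of the response covariance.
- Knowledge of the noise level changes the rates for detecting a sparse signal and estimating its strength (Ingster et al., 2010; Verzelen and Gassiat, 2018). Hung (2026) finds a related effect for other response families. We use the random-support priors of this literature, together with moment matching in the manner of Lepski et al. (1999).
- Higher-order orthogonal scores (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2024) can exploit a known variance. The second-order score in Proposition 1 reaches $s\log p\asymp n^{2/3}$.
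- Chen et al. (2024) identify coefficients of generalized linear models from low-order moments when $p\asymp n$. Our estimator also inverts a moment map.

Our rates rely on independent nuisance covariates, and the estimators are not claimed to be computationally efficient.

## 2 Model setup

### 2.1 Covariance models and separation rates

Assumptions (A1)–(A5) of Appendix A hold throughout. In brief, $g$ is smooth and increasing, the errors are sub-Gaussian, $Z$ is discrete, and the coordinates of $W$ are i.i.d., bounded, standardized and independent of $Z$. Let $\kappa_r$ be the $r$th cumulant of $W_1$, and put
$$\lambda=(\log p/n)^{1/2},\qquad \tau=s\lambda^2\to0 .$$
For a fixed $R_0$, the parameter set is
$$\Theta=\{(\theta,\beta):\|\theta\|\le R_0,\ \|\beta\|\le R_0,\ \|\beta\|_0\le s\}.$$

The analyst is given a covariance function $\Sigma^0$. For $\zeta_n\in[0,\infty]$, let $\mathcal P(\zeta_n)$ consist of the laws satisfying (1) with $\vartheta_0\in\Theta$ and $\sup_x\|\Sigma(x)-\Sigma^0(x)\|\le\zeta_n$. The covariance is known if $\zeta_n=0$ and unknown if $\zeta_n=\infty$. If $\zeta_n\to0$, a uniformly consistent estimate is available at no cost.

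Fix $\alpha\in(0,1/2)$. The *separation rate* $\rho_n(\mathcal P)$ is the infimum of those $\rho$ for which some test has level $\alpha$ over the null laws in $\mathcal P$, and power at least $1-\alpha$ at every law in $\mathcal P$ with $\|C\theta_0-t\|\ge\rho$. We write $\theta^*$ for a fixed point with $C\theta^*=t$ and $\|\theta^*\|<R_0$.

All $O_P$ statements are uniform over the model. The letters $K$ and $c$ denote positive constants free of $n,p,s$.

### 2.2 Estimating equations

Split the sample into halves, with averages $\mathbb P_1$ and $\mathbb P_2$. In what follows, expectations treat quantities computed from the first half as fixed. Let
$$\check\vartheta\in\arg\min_{\vartheta\in\Theta}\big\|\mathbb P_1(XY)-E\{Xg(X^\top\vartheta)\}\big\|_\infty .$$
Put $D(\vartheta)=\operatorname{diag}\{\dot g(X^\top\vartheta)\}$, $H_i(\vartheta)=E\{XD(\vartheta)^iX^\top\}$ and $\check R=Y-g(X^\top\check\vartheta)$. Define $\psi\in\mathbb R^l$ by
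$$\psi_k=\dot g_k^2\check R_k-\tfrac12\ddot g_k(\check R_k^2-\Sigma^0_{kk}),$$
where the derivatives are evaluated at the $k$th entry of $X^\top\check\vartheta$. Let $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$ be the first $m$ coordinates of
$$\check\vartheta+H_1(\check\vartheta)^{-1}\mathbb P_2(X\check R)\qquad\text{and}\qquad\check\vartheta+H_3(\check\vartheta)^{-1}\mathbb P_2(X\psi).$$

**Proposition 1.** *Over $\mathcal P(\zeta_n)$, we have $\|\check\vartheta-\vartheta_0\|=O_P(\tau^{1/2})$ and*
$$\|\hat\theta^{(1)}-\theta_0\|=O_P(n^{-1/2}+\tau),\qquad\|\hat\theta^{(2)}-\theta_0\|=O_P(n^{-1/2}+\zeta_n+\tau^{3/2}).$$

**Remark 1.** These are benchmarks obtained by existing ideas: one-step debiasing (van de Geer et al., 2014) and a second-order orthogonal score. Section 3 replaces $\tau^{3/2}$ by $s\lambda^3=\tau^{3/2}/\sqrt s$.

## 3 Estimation with a supplied covariance function

### 3.1 Weak signals as a random effect

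The vector $\beta$ cannot be estimated at the rate $n^{-1/2}$ in Euclidean norm. However, the law of $W^\top\beta$ is controlled by a few cumulants and a much weaker metric. For integers $q\ge3$ and $r\ge2$, let
$$d_q(\beta,\beta')=\sum_j\Big|\beta_j|\beta_j|^{q-1}-\beta_j'|\beta_j'|^{q-1}\Big|,\qquad \pi_r(\beta,\beta')=\frac{\kappa_r}{r!}\sum_j(\beta_j'^{\,r}-\beta_j^r),$$
and put $\Pi_q=\max_{2\le r<q}|\pi_r|$.

**Lemma 1.** *Let $\|\beta\|,\|\beta'\|\le R_0$, and suppose that $|f^{(i)}(x)|\le L(1+x^2)$ for $0\le i\le2q^2$. Then*
$$\Big|Ef(W^\top\beta')-Ef(W^\top\beta)-\sum_{r=2}^{q-1}\pi_rEf^{(r)}(W^\top\beta)\Big|\le KL(\Pi_q^2+d_q). \tag{3}$$
*In particular,*
$$|Ef(W^\top\beta')-Ef(W^\top\beta)|\le KL(\Pi_q+d_q). \tag{4}$$

### 3.2 Marginal screening

Let $\xi_j(\vartheta)=E\{W_jg(\eta_1)\}$, where $\eta_1$ is the first entry of $X^\top\vartheta$. Put $\bar\xi_j=\mathbb P_2(W_jy_1)$. Choose a constant $K_0$ such that $\|\bar\xi-\xi(\vartheta_0)\|_\infty\le K_0\lambda$ with probability tending to one uniformly, and set
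$$\hat\xi_j=\bar\xi_j\,1\{|\bar\xi_j|>2K_0\lambda\}.$$
For $B\subseteq\{1,\dots,p\}$, write $\gamma=(\theta,\beta_B)$ and $\beta^\circ=\beta_{B^c}$. Let $V$ consist of the rows of $X$ that correspond to $\gamma$.

**Lemma 2.** *Let $q\ge3$.*

*(i) $d_q\{\hat\xi,\xi(\vartheta_0)\}=O_P(n^{-1/2}+s\lambda^q)$.*

*(ii) There are constants $c_*$ and $K$, not depending on $B$ or $c_0$, with the following property. If $\vartheta,\vartheta'\in\Theta$ and $\|\beta^\circ\|_\infty,\|\beta'^\circ\|_\infty\le c_0\le c_*$, then*
$$d_q(\beta^\circ,\beta'^\circ)\le Kd_q\{\xi(\vartheta),\xi(\vartheta')\}+Kc_0\{\|\gamma'-\gamma\|+\Pi_q(\beta^\circ,\beta'^\circ)\}. \tag{5}$$

### 3.3 Algorithm and rate of convergence

With $q=3$, the two lemmas leave only $\gamma$ and the scalar $\|\beta^\circ\|^2$ to be determined. The supplied covariance provides the one extra equation that is needed.

**Algorithm 1.** The inputs are $\Sigma^0$, $\check\vartheta$ and a constant $c_0>0$.

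1. Set $B=\{j:|\check\beta_j|>c_0/2\}$. Let $\check x$ be the first entry of $V^\top\check\gamma$, and let $\check w=\|\check\beta^\circ\|^2$.
2. With $G$ standard normal, form the weights
$$h_0=E_G\,\dot g(\check x+\check w^{1/2}G),\qquad h_1=E_G\,(g\dot g)(\check x+\check w^{1/2}G).$$
3. Define the estimating functions
$$U_1(\vartheta)=\mathbb P_2(VY)-E\{Vg(X^\top\vartheta)\},$$
$$U_2(\vartheta)=\mathbb P_2\{h_0(y_1^2-\Sigma_{11}^0)-2h_1y_1\}-E\{h_0g(\eta_1)^2-2h_1g(\eta_1)\}.$$
4. Return a minimizer $\hat\vartheta$ of $\|U_1(\vartheta)\|+|U_2(\vartheta)|+d_3\{\hat\xi,\xi(\vartheta)\}$ over those $\vartheta\in\Theta$ with $\|\vartheta-\check\vartheta\|\le c_0/2$.

**Theorem 1.** *Under (A1)–(A5), if $c_0$ is a sufficiently small constant, then over $\mathcal P(\zeta_n)$*
$$\|\hat\theta-\theta_0\|=O_P(n^{-1/2}+\zeta_n+s\lambda^3).$$

## 4 Separation rates and power

### 4.1 Known versus learned covariance

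Call the distinct possible columns $z_1,\dots,z_J$ of $Z$ the *cells*. The design is *saturated* if $J=m$, as in a model with one parameter for each arm and visit.

**Theorem 2 (Price of an unknown covariance).** *Assume (A1)–(A5).*

*(i) For every hypothesis (2),*
$$\rho_n\{\mathcal P(\zeta_n)\}\lesssim n^{-1/2}+\min(\zeta_n,s\lambda^2)+s\lambda^3. \tag{6}$$

*(ii) Suppose that the design is saturated, and let $u$ solve $z_\nu^\top u=(\ddot g/\dot g)(z_\nu^\top\theta^*)$ for $\nu\le m$. If $Cu\ne0$, then*
$$\rho_n\{\mathcal P(\zeta_n)\}\gtrsim n^{-1/2}+\min(\zeta_n,s\lambda^2).$$

*(iii) Suppose that $\theta_1$ is an intercept, $\theta^*=(a,0,\dots,0)^\top$, and the first column of $C$ is nonzero. If $\kappa_3\neq0$, $\ddot g(a)\ne0$ and $\dot g(a)\dddot g(a)\ne3\ddot g(a)^2$, then the two sides of (6) have the same order.*

In the laws used for the lower bounds, $\Sigma-\Sigma^0$ depends on $Z$ alone. The loss is therefore not caused by smoothing or by selecting the covariates that enter $\Sigma$.

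**Corollary 1.** *Assume the conditions of Theorem 2(ii), together with $s\log p/\sqrt n\to\infty$ and $s=O\{n/(\log p)^{3/2}\}$. Then*
$$\rho_n\{\mathcal P(0)\}\asymp n^{-1/2},\qquad\rho_n\{\mathcal P(\infty)\}\asymp s\log p/n .$$
*Moreover, $\rho_n\{\mathcal P(\zeta_n)\}=O(n^{-1/2})$ if and only if $\zeta_n=O(n^{-1/2})$.*

This is immediate from (i) and (ii). For instance, let $s\log p=n^{0.9}$ with $p$ polynomial in $n$. A known covariance gives the rate $n^{-1/2}$. Every test based on a learned covariance has a rate no better than $n^{-0.1}$, even though a consistent estimate is available.

**Remark 2.** For the logit, probit and complementary log-log links, $\ddot g/\dot g$ is strictly decreasing. Hence $Cu\neq0$ whenever (2) assigns a nonzero value to the contrast between two cells, a case that every confidence interval must handle. The condition fails for a zero contrast between two cells and for the identity link. It can hold with $t=0$. For the logit link, it holds for the hypothesis of no arm-by-visit interaction whenever the four cell means at $\theta^*$ are not additive.

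### 4.2 Partially specified covariance

Let $\mathcal L$ be a linear space of arrays $(S_{\mathbf z})$ of symmetric $l\times l$ matrices, indexed by the values $\mathbf z$ of $Z$. Let $\mathcal P_{\mathcal L}$ consist of the laws satisfying (1) with
$$\Sigma(X)=\Sigma^0(X)+S_Z,\quad(S_{\mathbf z})\in\mathcal L,\qquad\|\theta_0-\theta^*\|\le r_0,\quad\|\beta_0\|\le r_0,\quad\|\beta_0\|_0\le s .$$
This covers diagonal and exchangeable covariances, known variances, and covariances shared across arms. The model is local, but its radius $r_0$ does not shrink with $n$.

Put $M_{\mathbf z}(\theta,b)=g(\mathbf z^\top\theta+b\mathbf 1_l)$, and let $P_\perp$ be the orthogonal projection onto $\mathcal L^\perp$. Define
$$F(\theta,b)=\Big(\{g(z_\nu^\top\theta+b)\}_{\nu\le J},\ P_\perp(M_{\mathbf z}M_{\mathbf z}^\top)_{\mathbf z}\Big).$$
This map takes values in a space of dimension $m+N$, where
$$N=(J-m)+\operatorname{codim}\mathcal L$$
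is the number of overidentifying restrictions. Let $A=\partial_\theta F(\theta^*,0)$, which has rank $m$, and let $v_r=\partial_b^rF(\theta^*,0)$. Let $q\ge2$ be the smallest integer for which
$$v_q=Au+\sum_{r=2}^{q-1}e_rv_r \tag{7}$$
has a solution. The solution is unique, and $q\le N+2$.

**Theorem 3 (Value of a covariance restriction).** *Assume (A1)–(A5), and let $r_0$ be a sufficiently small constant.*

*(i) $\rho_n(\mathcal P_{\mathcal L})\lesssim n^{-1/2}+s\lambda^q$.*

*(ii) Suppose that $\kappa_2,\dots,\kappa_q$ are nonzero and $Cu\ne0$. Then $\rho_n(\mathcal P_{\mathcal L})=O(n^{-1/2})$ if and only if $s\lambda^q=O(n^{-1/2})$.*

*(iii) If, in addition to the conditions of (ii), $q=N+2$, then*
$$\rho_n(\mathcal P_{\mathcal L})\asymp n^{-1/2}+s(\log p/n)^{1+N/2}.$$

The cumulant condition holds for standardized binomial covariates, apart from finitely many success probabilities. The next result shows that every exponent in (iii) occurs.

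**Corollary 2.** *Let $g$ be logistic. Let the design be saturated, with each cell occurring in one position of one value of $Z$, and let the means $\mu_\nu=g(z_\nu^\top\theta^*)$ be distinct. Suppose that the variances are known in a set $\mathcal K$ of $N$ cells and that $\mathcal L$ imposes no other restriction. Take $C=(z_1-z_2)^\top$ and $r_0$ sufficiently small. If $\kappa_2,\dots,\kappa_{N+2}$ are nonzero and*
$$\int_{\mu_1}^{\mu_2}\prod_{\nu\in\mathcal K}(x-\mu_\nu)\,dx\ne0,$$
*then $\rho_n(\mathcal P_{\mathcal L})\asymp n^{-1/2}+s(\log p/n)^{1+N/2}$.*

The integral is nonzero whenever no $\mu_\nu$ lies strictly between $\mu_1$ and $\mu_2$. With no known variance, root-$n$ testing ends at $s\asymp\sqrt n/\log p$. With one, it ends at $s\asymp n/(\log p)^{3/2}$. With two or more, it is possible throughout the range (A3) if $\log p=O(\sqrt n)$.

# Appendix

## A Assumptions

The quantities $l$, $m$, $g$, $C$ and $t$ are fixed.

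**(A1)** The link $g$ is infinitely differentiable, $\dot g>0$, and each derivative of order at least one is bounded.

**(A2)** The matrix $Z$ takes finitely many values, each with positive probability, and $E(ZZ^\top)$ is nonsingular. The variables $W_1,\dots,W_p$ are i.i.d., bounded and independent of $Z$, with mean zero and variance one. The laws of $Z$ and $W_1$ are fixed and known.

**(A3)** We have $s\to\infty$, $s\log p=o(n)$, and $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

**(A4)** The function $\Sigma^0$ depends only on $(Z,W_{\mathcal A})$ for a fixed finite set $\mathcal A$. Its eigenvalues lie in $[1/c_\Sigma,c_\Sigma]$.

**(A5)** The error $\varepsilon=Y-g(X^\top\vartheta_0)$ satisfies $E\{\exp(v^\top\varepsilon)\mid X\}\le\exp(c_\Sigma\|v\|^2)$ for all $v\in\mathbb R^l$.

## B Useful facts

**(F1)** The entries of $X^\top v$ are sub-Gaussian with norm at most $K\|v\|$. For $\|\vartheta\|\le4R_0$ and $i\in\{1,3\}$, we have $H_i(\vartheta)\succeq cI$. Indeed, for a unit vector $v$,
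$$v^\top H_iv\ge\min_{|x|\le T}\dot g(x)^i\,\big\{E\|X^\top v\|^2-K\Pr(\|X^\top\vartheta\|_\infty>T)^{1/2}\big\}.$$
Since $E\|X^\top v\|^2\ge c$, a large constant $T$ gives the claim.

**(F2)** (Cumulant expansion; Barbour, 1986.) If $|W_1|\le c_W$ and $k\ge1$ is fixed, then
$$\Big|E\{W_1h(W_1)\}-\sum_{i=0}^{k-1}\frac{\kappa_{i+1}}{i!}Eh^{(i)}(W_1)\Big|\le K\sup_{|x|\le c_W}|h^{(k)}(x)|.$$
The left side vanishes for polynomials of degree below $k$, by the moment–cumulant recursion. Taylor's theorem gives the general case.

**(F3)** (Lindeberg replacement.) If $|f'''(x)|\le L(1+x^2)$ and $\|\beta\|\le R_0$, then
$$|Ef(W^\top\beta)-Ef(\|\beta\|G)|\le KL\sum_j|\beta_j|^3 .$$

**(F4)** For the standard normal density $\phi$ on $\mathbb R^l$,
$$\int\frac{\{\phi(y-v)-\phi(y-v')\}^2}{\phi(y)}\,dy\le\|v-v'\|^2\exp\{2\max(\|v\|^2,\|v'\|^2)\}.$$
Indeed, the derivative of $v\mapsto\phi(\cdot-v)$ in a unit direction $e$ has squared $L^2(1/\phi)$ norm $\{1+(e^\top v)^2\}\exp(\|v\|^2)$.

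**(F5)** Let $\|\beta\|,\|\beta'\|\le R_0$, $\sigma_j=|\beta_j|+|\beta_j'|$ and $\Delta_j=\beta_j'-\beta_j$. Then $d_q\asymp\sum_j\sigma_j^{q-1}|\Delta_j|$. The weights $\sigma_j|\Delta_j|$ have a bounded sum, so Hölder's inequality gives $d_3^{\,q-2}\le Kd_q$.

**(F6)** Suppose that a mixture of null sample laws and a mixture of sample laws with $\|C\theta_0-t\|\ge\rho$ are at total variation distance less than $1-2\alpha$. Then $\rho_n\ge\rho$. Conversely, an estimator with uniform error $O_P(\delta_n)$ gives $\rho_n\lesssim\delta_n$, by rejecting when $\|C\hat\theta-t\|>K\delta_n$.

## C Proofs

### C.1 Proof of Proposition 1

The coordinates of $XY$ are sub-Gaussian, so the criterion defining $\check\vartheta$ is $O_P(\lambda)$ at $\vartheta_0$, and hence at $\check\vartheta$. Put $\Delta=\vartheta_0-\check\vartheta$. By (F1),
$$c\|\Delta\|^2\le\Delta^\top E[X\{g(X^\top\vartheta_0)-g(X^\top\check\vartheta)\}]\le(m+2s)^{1/2}\|\Delta\|\,O_P(\lambda).$$
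This proves the first claim.

Condition on the first half, and put $\delta=X^\top\Delta$. Taylor's theorem gives
$$E(\check R_k\mid X)=\dot g_k\delta_k+O(\delta_k^2)=\dot g_k\delta_k+\tfrac12\ddot g_k\delta_k^2+O(|\delta_k|^3),$$
$$E(\check R_k^2\mid X)=\Sigma_{kk}+\dot g_k^2\delta_k^2+O(|\delta_k|^3).$$
Therefore $E(\psi_k\mid X)=\dot g_k^3\delta_k+O(|\delta_k|^3+\zeta_n)$.

The rows of $H_i(\check\vartheta)^{-1}$ have bounded norm. By (F1), each coordinate of $\hat\theta^{(1)}$ has conditional bias $O(\|\Delta\|^2)$, and each coordinate of $\hat\theta^{(2)}$ has conditional bias $O(\|\Delta\|^3+\zeta_n)$. The conditional variances are $O(1/n)$. ∎

### C.2 Proof of Lemma 1

Take $L=1$. We interpolate between $\beta$ and $\beta'$ while cancelling the changes in the low-order cumulants. For $x\in[0,1]$, let
$$\beta(x)=\beta+x\Delta,\qquad w(x)=\max(\|\beta\|^2,\|\beta'\|^2)-\|\beta(x)\|^2 .$$
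By convexity, $w(x)\ge0$. Put $b_x=W^\top\beta(x)+w(x)^{1/2}G$ and $\pi_r(x)=\pi_r\{\beta,\beta(x)\}$. Dots denote derivatives in $x$, so that $\dot w=-2\dot\pi_2$.

For a smooth $h$ whose derivatives grow at most quadratically,
$$\frac{d}{dx}Eh(b_x)=\sum_j\Delta_jE\{W_jh'(b_x)\}-\dot\pi_2(x)Eh''(b_x).$$
Apply (F2) with $k=q-1$ to each $W_j$, conditionally on the other variables. The term with $r=2$ cancels, and (F5) bounds the remainders. Hence
$$\frac{d}{dx}Eh(b_x)=E(\dot{\mathcal D}_xh)(b_x)+O(d_q),\qquad\mathcal D_x=\sum_{r=3}^{q-1}\pi_r(x)\partial^r. \tag{8}$$
The coefficients of $\mathcal D_x$ and $\dot{\mathcal D}_x$ are $O(d_3)$.

Let $T_x=\sum_{i=0}^{q-2}(-\mathcal D_x)^i/i!$. All these operators commute, so
$$\dot T_x+\dot{\mathcal D}_xT_x=\dot{\mathcal D}_x(-\mathcal D_x)^{q-2}/(q-2)! .$$
By (F5), the coefficients on the right are $O(d_3^{\,q-1})=O(d_q)$. Using (8) with $h=T_xf$ and integrating over $x$, we obtain
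$$E(T_1f)(b_1)=Ef(b_0)+O(d_q).$$

Write $b=W^\top\beta$ and $b'=W^\top\beta'$. One of $w(0)$ and $w(1)$ is zero, and $w(0)-w(1)=2\pi_2$. Expanding the last display to first order in $w(0)$, $w(1)$ and the $\pi_r$ gives
$$Ef(b')-Ef(b)=\tfrac{w(0)}2Ef''(b)-\tfrac{w(1)}2Ef''(b')+\sum_{r=3}^{q-1}\pi_rEf^{(r)}(b')+O(\Pi_q^2+d_q).$$
Since $\Pi_q$ is bounded, this proves (4). The same argument gives (4) for each $f^{(r)}$ with $r<q$, and uses fewer than $2q^2$ derivatives of $f$. We may therefore replace $b'$ by $b$ on the right, at a cost of $O\{\Pi_q(\Pi_q+d_q)\}$. This proves (3). ∎

### C.3 Proof of Lemma 2

Put $\eta^{-j}=\eta_1-\beta_jW_j$ and $\varphi_{j,\vartheta}(x)=E\{W_jg(\eta^{-j}+xW_j)\}$. Then $\xi_j(\vartheta)=\varphi_{j,\vartheta}(\beta_j)$ and $\varphi_{j,\vartheta}(0)=0$. The variable $\eta^{-j}$ is independent of $W_j$ and has a bounded second moment, so
$$c\le\dot\varphi_{j,\vartheta}(x)=E\{W_j^2\dot g(\eta^{-j}+xW_j)\}\le K\qquad(|x|\le R_0).$$
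Hence $|\xi_j|\asymp|\beta_j|$. In particular, $\xi$ is $s$-sparse and $\|\xi\|\le K$.

*Part (i).* Work on the event $\|\bar\xi-\xi\|_\infty\le K_0\lambda$. Coordinates with $\xi_j=0$ contribute nothing to $d_q$. Those with $0<|\xi_j|\le3K_0\lambda$ contribute $O(s\lambda^q)$ in total. The others survive the threshold and contribute at most $K\sum_j\xi_j^2|\bar\xi_j-\xi_j|$, whose expectation is $O(n^{-1/2})$.

*Part (ii).* Write $d_q$ and $\Pi_q$ for their values at $(\beta^\circ,\beta'^\circ)$, and fix $j\notin B$. Deleting coordinate $j$ does not increase $d_q$, and changes $\Pi_q$ by at most $K\sigma_j|\Delta_j|$. First change $\gamma$ to $\gamma'$, and then apply (4) conditionally on $(V,W_j)$. This gives
$$\sup_{|x|\le R_0}|\dot\varphi_{j,\vartheta'}(x)-\dot\varphi_{j,\vartheta}(x)|\le K(\|\gamma'-\gamma\|+\Pi_q+d_q+\sigma_j|\Delta_j|).$$
Since $c|\Delta_j|\le|\varphi_{j,\vartheta}(\beta_j')-\varphi_{j,\vartheta}(\beta_j)|$, it follows that
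$$|\Delta_j|\le K|\xi_j(\vartheta')-\xi_j(\vartheta)|+K\sigma_j(\|\gamma'-\gamma\|+\Pi_q+d_q)+K\sigma_j^2|\Delta_j| .$$
For small $c_*$, the last term can be absorbed on the left. Multiply by $\sigma_j^{q-1}$ and sum over $j\notin B$, using (F5), $|\xi_j|\asymp|\beta_j|$ and $\sum_{j\notin B}\sigma_j^q\le Kc_0$. Absorbing the resulting term $Kc_0d_q$ gives (5). ∎

### C.4 Proof of Theorem 1

By Proposition 1, $\vartheta_0$ is feasible with probability tending to one. Condition on a first half for which it is.

Since $|B|\le4R_0^2/c_0^2$, we have $\|U_1(\vartheta_0)\|=O_P(n^{-1/2})$. Also $|U_2(\vartheta_0)|=O_P(n^{-1/2}+\zeta_n)$. Write $\vartheta=\vartheta_0$ and $\vartheta'=\hat\vartheta$. Lemma 2(i) and the triangle inequality show that
$$e:=\|U_1(\vartheta')-U_1(\vartheta)\|+|U_2(\vartheta')-U_2(\vartheta)|+d_3\{\xi(\vartheta),\xi(\vartheta')\}=O_P(n^{-1/2}+\zeta_n+s\lambda^3).$$

Put $\Gamma=\|\gamma'-\gamma\|$, $b=W_{B^c}^\top\beta^\circ$ and $b'=W_{B^c}^\top\beta'^\circ$. Evaluate $\pi_2$ and $d_3$ at $(\beta^\circ,\beta'^\circ)$. The entries of both vectors are at most $c_0$ in absolute value, and $b,b'$ are independent of $V$. The constants below do not depend on $c_0$ or $B$.

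*Step 1: the mean equations.* The difference $U_1(\vartheta)-U_1(\vartheta')$ equals
$$E[V\{g(V^\top\gamma'+b'\mathbf 1)-g(V^\top\gamma+b'\mathbf 1)\}]+E[V\{g(V^\top\gamma+b'\mathbf 1)-g(V^\top\gamma+b\mathbf 1)\}].$$
Take the inner product with $\gamma'-\gamma$. The first term gives at least $c\Gamma^2$, by (F1). The second is $O\{\Gamma(|\pi_2|+d_3)\}$, by (4) applied conditionally on $V$. Hence
$$\Gamma\le K(e+|\pi_2|+d_3). \tag{9}$$

*Step 2: the variance equation.* Let $f=h_0g^2-2h_1g$, a function that depends on $V$. By the choice of weights,
$$E_Gf'(\check x+\check w^{1/2}G)=0,\qquad E_Gf''(\check x+\check w^{1/2}G)=2\mathcal J(\check x,\check w),$$
where, with all functions evaluated at $x+w^{1/2}G$,
$$\mathcal J(x,w)=E\dot g\cdot E(\dot g^2+g\ddot g)-E(g\dot g)\cdot E\ddot g .$$

The function $\mathcal J$ is continuous, and $\mathcal J(x,0)=\dot g(x)^3>0$. For $w>0$, Gaussian integration by parts gives
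$$\mathcal J(x,w)=w^{-1/2}(E\dot g)^2\operatorname{Cov}_*\{g(x+w^{1/2}G),G\},$$
where $*$ denotes the law of $G$ reweighted by $\dot g(x+w^{1/2}G)$. This is positive because $g$ is strictly increasing. Since $\check w\le R_0^2$ and $E\check x^2\le K$, we conclude that $E\mathcal J(\check x,\check w)\ge c$.

Let $x$ and $x'$ be the first entries of $V^\top\gamma$ and $V^\top\gamma'$, and let $\tilde x$ be any fixed convex combination of them. Then $\tilde x-\check x$ has $L^4$ norm $O(c_0)$. The variances of $b$ and $b'$ are $\check w+O(c_0)$, and the sums of absolute cubes of their coefficients are $O(c_0)$. By (F3), for $r=1,2$,
$$E\{f^{(r)}(\tilde x+b')\mid V\}-E_Gf^{(r)}(\check x+\check w^{1/2}G)$$
has $L^2$ norm $O(c_0)$. The same holds with $b$ in place of $b'$. Here the derivatives of $f$ are bounded by polynomials in $\check x$ and their argument, and (F1) controls the resulting moments.

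The case $r=1$ gives
$$E\{f(x'+b')-f(x+b')\}=O(c_0\Gamma).$$
The case $r=2$, together with (3) and $|\pi_2|\le Kc_0$, gives
$$E\{f(x+b')-f(x+b)\}=2\pi_2E\mathcal J(\check x,\check w)+O(c_0|\pi_2|+d_3).$$
The two left sides add up to $U_2(\vartheta)-U_2(\vartheta')$. Therefore
$$|\pi_2|\le K\{e+d_3+c_0(\Gamma+|\pi_2|)\}. \tag{10}$$

*Step 3: conclusion.* By (5), $d_3\le K\{e+c_0(\Gamma+|\pi_2|)\}$. Substituting this into (10) and then into (9) yields
$$\Gamma+|\pi_2|\le Ke+Kc_0(\Gamma+|\pi_2|).$$
For small $c_0$, we obtain $\|\hat\theta-\theta_0\|\le\Gamma\le2Ke$. ∎

### C.5 Two lemmas for the lower bounds

For $\mathbf a,\mathbf a'\in\mathbb R^s$, write $b=\sum_{i\le s}a_iW_i$ and $b'=\sum_{i\le s}a_i'W_i$. Put $M_{\mathbf z}=M_{\mathbf z}(\theta,b)$ and $M_{\mathbf z}'=M_{\mathbf z}(\theta',b')$. The first lemma reduces indistinguishability to the matching of two moments.

**Lemma 3.** *There is a constant $c_1>0$ with the following property. Let $\|\theta\|,\|\theta'\|\le R_0$ and $\|\mathbf a\|_\infty,\|\mathbf a'\|_\infty\le c_1\lambda$, and let $S_{\mathbf z}$ be symmetric matrices tending to zero. Then, for large $n$, there are mixtures $Q$ and $Q'$ of sample laws such that:*

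- *all components satisfy (1) and (A5), with $\|\beta_0\|_0\le s$ and $\|\beta_0\|\le c_1\tau^{1/2}$;*
- *the components of $Q$ have $\theta_0=\theta$ and $\Sigma=\Sigma^0$, while those of $Q'$ have $\theta_0=\theta'$ and $\Sigma=\Sigma^0+S_Z$;*
- *their total variation distance satisfies*
$$\mathrm{TV}(Q,Q')\le o(1)+K\sqrt n\max_{\mathbf z}\big\{\|EM_{\mathbf z}'-EM_{\mathbf z}\|+\|\operatorname{Cov}M_{\mathbf z}'+S_{\mathbf z}-\operatorname{Cov}M_{\mathbf z}\|\big\}. \tag{11}$$

*Proof. Step 1: construction.* Take $s$ disjoint blocks of $L=\lfloor(p-|\mathcal A|)/s\rfloor$ coordinates outside $\mathcal A$. Choose one coordinate uniformly from each block, independently. Give the coordinate chosen from block $i$ the coefficient $a_i$ under $Q$ and $a_i'$ under $Q'$. All other coefficients are zero.

Given $X$ with $Z=\mathbf z$, let $\tilde M_{\mathbf z}$ and $\tilde M_{\mathbf z}'$ be fresh independent copies of $M_{\mathbf z}$ and $M_{\mathbf z}'$. Define the errors as the independent sums
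$$\varepsilon=\tilde M_{\mathbf z}'-EM_{\mathbf z}'+\mathcal N(0,\Sigma^0-\operatorname{Cov}M_{\mathbf z}')\qquad\text{under }Q,$$
$$\varepsilon=\tilde M_{\mathbf z}-EM_{\mathbf z}+\mathcal N(0,\Sigma^0+S_{\mathbf z}-\operatorname{Cov}M_{\mathbf z})\qquad\text{under }Q'.$$
Thus the error under each hypothesis imitates the weak signals of the other. The non-Gaussian parts are centred and have sub-Gaussian norm $O(\tau^{1/2})$. For large $n$, the Gaussian covariances are therefore well conditioned and (A5) holds. The error covariances are as claimed.

*Step 2: the support is hidden.* Let $\bar P$ be the law of one observation obtained from $Q$ by replacing $W^\top\beta_0$ with a copy of $b$ independent of everything else. We show that $\mathrm{TV}(Q,\bar P^{\otimes n})\to0$. Adding the same independent noise cannot increase this distance, so we may omit the non-Gaussian part of the error.

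Condition on $(Z,W_{\mathcal A})$. Subtract $EM_{\mathbf z}$ from $Y$ and whiten the Gaussian error. The response then has density $\phi\{y-v(b)\}$, where $v$ is Lipschitz and $Ev(b)=0$. Under $\bar P$ its density is $\bar p(y)=E\phi\{y-v(b)\}$. By Jensen's inequality,
$$\bar p(y)\ge\phi(y)\exp\{-E\|v(b)\|^2/2\}\ge\phi(y)/2 .$$

Consider two supports that agree exactly in the set $I$ of blocks, and let $\Lambda_1,\Lambda_2$ be their one-observation likelihood ratios with respect to $\bar P$. Given $y$, $(Z,W_{\mathcal A})$ and the shared covariates, these ratios are independent and have the same mean. Averaging that mean over the shared covariates gives one. Let $b^I$ be $b$ with the terms in $I$ resampled. Jensen's inequality and (F4) give
$$E_{\bar P}(\Lambda_1\Lambda_2)-1\le\frac12E\int\frac{[\phi\{y-v(b)\}-\phi\{y-v(b^I)\}]^2}{\bar p(y)}\,dy\le K\sum_{i\in I}a_i^2 .$$
The last step uses the Cauchy–Schwarz inequality, the bound $E(b-b^I)^4\le K(\sum_{i\in I}a_i^2)^2$, and the fact that $\|v(b)\|$ has sub-Gaussian norm $o(1)$.

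For two independent supports, the blocks belong to $I$ independently with probability $1/L$. Hence
$$1+\chi^2\le(1+p^{Kc_1^2}/L)^s\le\exp(2s^2p^{Kc_1^2-1}).$$
By (A3), this tends to one if $Kc_1^2<2\epsilon$. The same argument applies to $Q'$ and the corresponding law $\bar P'$.

*Step 3: comparison.* Under both $\bar P$ and $\bar P'$, the response given $X$ is $\tilde M_{\mathbf z}+\tilde M_{\mathbf z}'$ plus an independent Gaussian vector. The two Gaussian laws are
$$\mathcal N(-EM_{\mathbf z}',\ \Sigma^0-\operatorname{Cov}M_{\mathbf z}')\quad\text{and}\quad\mathcal N(-EM_{\mathbf z},\ \Sigma^0+S_{\mathbf z}-\operatorname{Cov}M_{\mathbf z}).$$
Their Kullback–Leibler divergence is at most $K$ times the square of the maximum in (11). Data processing and Pinsker's inequality complete the proof. ∎

In the next lemma, $F(\theta,b)$ may be any vector of polynomials of degree at most two in finitely many terms $g(z^\top\theta+b)$. The dimension of $\theta$ is fixed but arbitrary, and $A$ and $v_r$ are the derivatives of $F$ as in Section 4.2.

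**Lemma 4.** *Suppose that (7) holds and that $\kappa_2,\dots,\kappa_q$ are nonzero. There is a constant $c_2>0$ such that, for large $n$ and every $0<\delta\le c_2s\lambda^q$, one can find $\theta'=\theta^*-\delta u+o(\delta)$ and $\mathbf a,\mathbf a'\in[0,c_1\lambda]^s$ with $\Pi_{q+1}(\mathbf a,\mathbf a')+d_{q+1}(\mathbf a,\mathbf a')\le K\delta$ and*
$$\|EF(\theta',b')-EF(\theta^*,b)\|\le K\delta(\lambda+\tau). \tag{12}$$
*If the matrix $\mathbf A=(A,v_2,\dots,v_{q-1})$ is square and invertible, the left side of (12) can be made zero.*

*Proof.* Fix distinct $x_1,\dots,x_{q-1}\in(0,1)$. Let $\mathbf a$ contain $\lfloor s/(q-1)\rfloor$ copies of each $c_1\lambda x_i$, followed by zeros. Build $\mathbf a'$ in the same way from a nearby point $x'$.

For $y=(y_\theta,y_2,\dots,y_{q-1})$ in the closed unit ball, prescribe
$$\theta'=\theta^*+\delta(y_\theta-u),\qquad\pi_r(\mathbf a,\mathbf a')=\delta(y_r-e_r)\ \ (2\le r<q),\qquad\pi_q(\mathbf a,\mathbf a')=\delta .$$
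Since the cumulants are nonzero and $\lambda\le1$, this requires changing each power sum $\sum_ix_i^r$, $2\le r\le q$, by $O\{\delta/(s\lambda^q)\}$. The Jacobian of these power sums is a rescaled Vandermonde matrix, and so is invertible. For small $c_2$, there is therefore a solution $x'\in(0,1)^{q-1}$, continuous in $y$, with $\|x'-x\|\le K\delta/(s\lambda^q)$. In particular, $d_{q+1}(\mathbf a,\mathbf a')\le K\lambda\delta$.

The variables $b$ and $b'$ are centred with variance $O(\tau)$, and $\delta=O(\tau)$. Hence the expected derivatives of $F$ differ from their values at $(\theta^*,0)$ by $O(\tau)$. Taylor expansion in $\theta$, Lemma 1 with $q+1$ in place of $q$, and (7) give
$$EF(\theta',b')-EF(\theta^*,b)=\delta\{\mathbf Ay+\mathcal R(y)\},$$
where $\mathcal R$ is continuous and $\sup_y\|\mathcal R(y)\|\le K(\lambda+\tau)$.

Taking $y=0$ proves (12). If $\mathbf A$ is invertible, the map $y\mapsto-\mathbf A^{-1}\mathcal R(y)$ sends the unit ball into a ball of radius $o(1)$. Brouwer's theorem provides a fixed point, at which the difference vanishes. ∎

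### C.6 Proof of Theorem 2

*Part (i).* Use $\hat\theta$ if $\zeta_n\le\tau$ and $\hat\theta^{(1)}$ otherwise, and apply (F6).

*The term $n^{-1/2}$.* In Lemma 3, take $\mathbf a=\mathbf a'=0$, $S=0$, $\theta=\theta^*$ and $\theta'=\theta^*+cn^{-1/2}v$, where $Cv\ne0$. For small $c$, (F6) gives $\rho_n\gtrsim n^{-1/2}$. This applies to every model in the paper.

*Part (ii).* We may assume that $\zeta_n>0$. Take $F=\{g(z_\nu^\top\theta+b)\}_{\nu\le m}$. Then $A$ is invertible and $v_2=Au$, with $u$ as in the theorem. Lemma 4 with $q=2$ and $\delta=c\min(\zeta_n,\tau)$ gives $EM_{\mathbf z}'=EM_{\mathbf z}$ for all $\mathbf z$.

Set $S_{\mathbf z}=\operatorname{Cov}M_{\mathbf z}-\operatorname{Cov}M_{\mathbf z}'$. By (4) and $\|\theta'-\theta^*\|\le K\delta$, we have $\|S_{\mathbf z}\|\le K\delta$. This is at most $\zeta_n$ for small $c$. Both mixtures of Lemma 3 are then supported on $\mathcal P(\zeta_n)$, and their distance tends to zero. Since $\|C\theta'-t\|=\delta\{\|Cu\|+o(1)\}$, (F6) proves the claim.

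*Part (iii).* Vary only the intercept, so that $M_{\mathbf z}=g(\theta_1+b)\mathbf 1_l$ for every $\mathbf z$. The preceding argument with $F=g(\theta_1+b)$ and $u=\ddot g(a)/\dot g(a)\ne0$ gives the term $\min(\zeta_n,\tau)$.

Next take $F=\{g(\theta_1+b),g(\theta_1+b)^2\}$. Then $\det(A,v_2)=2\dot g(a)^3\neq0$, and solving $v_3=Au+e_2v_2$ gives
$$u=\frac{\dot g(a)\dddot g(a)-3\ddot g(a)^2}{\dot g(a)^2}\ne0 .$$
Lemma 4 with $q=3$ and $\delta=c_2s\lambda^3$ matches the means and covariances of $M_{\mathbf z}$ and $M_{\mathbf z}'$ exactly. Lemma 3 with $S=0$ and (F6) then give $\rho_n\{\mathcal P(0)\}\gtrsim s\lambda^3$. Finally, $\mathcal P(0)\subseteq\mathcal P(\zeta_n)$. ∎

### C.7 Proof of Theorem 3

*Part (i).* For $q=2$, use $\hat\theta^{(1)}$. Now let $q\ge3$, and write $b=W^\top\beta_0$. After division by $\Pr(Z=\mathbf z)$, the averages
$$\mathbb P_2[1\{Z=\mathbf z\}Y]\qquad\text{and}\qquad\mathbb P_2[1\{Z=\mathbf z\}(YY^\top-\Sigma^0)]$$
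are unbiased for $EM_{\mathbf z}$ and $E(M_{\mathbf z}M_{\mathbf z}^\top)+S_{\mathbf z}$. The projection $P_\perp$ removes $S$. This yields an estimator $\hat F=EF(\theta_0,b)+O_P(n^{-1/2})$.

Let $\vartheta'$ minimize
$$\|\hat F-EF(\theta,W^\top\beta)\|+d_q\{\hat\xi,\xi(\vartheta)\}$$
over the parameter set of $\mathcal P_{\mathcal L}$, and put $b'=W^\top\beta'$. By Lemma 2(i),
$$e:=\|EF(\theta',b')-EF(\theta_0,b)\|+d_q\{\xi(\vartheta_0),\xi(\vartheta')\}=O_P(n^{-1/2}+s\lambda^q).$$

Evaluate $\pi_r$, $\Pi_q$ and $d_q$ at $(\beta_0,\beta')$, and let $\Gamma=\|\theta'-\theta_0\|+\Pi_q$. Taylor expansion in $\theta$ and (3) give
$$EF(\theta',b')-EF(\theta_0,b)=A(\theta'-\theta_0)+\sum_{r=2}^{q-1}\pi_rv_r+O(r_0\Gamma+d_q).$$
By the minimality of $q$, the columns of $A$ and $v_2,\dots,v_{q-1}$ are linearly independent. Hence $\Gamma\le K(e+r_0\Gamma+d_q)$. Inequality (5), with $B$ empty and $c_0=r_0$, gives $d_q\le K(e+r_0\Gamma)$. For small $r_0$ we obtain $\Gamma\le Ke$, and (F6) applies.

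*Parts (ii) and (iii).* Apply Lemma 4 to the map $F$ of Section 4.2. Let $S$ be the projection onto $\mathcal L$ of the array $\{E(M_{\mathbf z}M_{\mathbf z}^\top)-E(M_{\mathbf z}'M_{\mathbf z}'^\top)\}_{\mathbf z}$. Then $S=O(\delta)$, and the maximum in (11) is at most $K\|EF(\theta',b')-EF(\theta^*,b)\|$.

By (12), $\mathrm{TV}(Q,Q')\le o(1)+K\sqrt n\,\delta(\lambda+\tau)$. Choosing $\delta$ as a small multiple of the minimum below, and using (F6), we find
$$\rho_n(\mathcal P_{\mathcal L})\gtrsim n^{-1/2}+\min\Big\{s\lambda^q,\ \frac{n^{-1/2}}{\lambda+\tau}\Big\}.$$
Since $\lambda+\tau\to0$, this bound and (i) prove (ii).

If $q=N+2$, the matrix $\mathbf A$ is square and invertible. The match in Lemma 4 is then exact, and we may take $\delta=c_2s\lambda^q$. This proves (iii). ∎

### C.8 Proof of Corollary 2

An invertible affine transformation of $F$ does not affect (7). We may therefore take the coordinates of $F$ to be
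$$f_\nu=\frac{g(z_\nu^\top\theta+b)-\mu_\nu}{\mu_\nu(1-\mu_\nu)}\quad(\nu\le m),\qquad f_\nu^2\quad(\nu\in\mathcal K).$$
At $\theta=\theta^*$ we have $f_\nu=y/(1+\mu_\nu y)$, where $y=\exp(b)-1$. At $(\theta^*,0)$, the $\theta$-gradients of $f_\nu$ and $f_\nu^2$ are $z_\nu$ and zero.

For functions of $b$, let $\Lambda f=f^{(q)}(0)-\sum_{r=2}^{q-1}e_rf^{(r)}(0)$. Then (7) states that $\Lambda f_\nu=z_\nu^\top u$ for all $\nu$, and that $\Lambda f_\nu^2=0$ for $\nu\in\mathcal K$. The function
$$P(x)=\Lambda\frac{y^2}{(1+xy)^2}=\sum_{i=0}^{q-2}(i+1)(-x)^i\,\Lambda y^{i+2}$$
is a polynomial of degree exactly $q-2$, because $\Lambda y^q=q!$. It vanishes at the $N$ distinct points $\mu_\nu$, $\nu\in\mathcal K$. Since $q\le N+2$, it follows that $q=N+2$ and that $P$ is a nonzero multiple of $\prod_{\nu\in\mathcal K}(x-\mu_\nu)$.

Finally, $\partial_x\{y/(1+xy)\}=-y^2/(1+xy)^2$, so
$$Cu=\Lambda(f_1-f_2)=\int_{\mu_1}^{\mu_2}P(x)\,dx\ne0 .$$
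Theorem 3(iii) now applies. ∎
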